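# The Communication Complexity of Procurement with Submodular Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buyer must obtain $L$ items from $N$ suppliers whose privately known costs are nondecreasing and submodular, with polynomially bounded integer values. We ask how many bits must be exchanged to come within a factor $\rho$ of the minimum total cost. For every $\varepsilon>0$ and all sufficiently large $\rho$, at least $\exp(Le^{-(1+\varepsilon)\rho})$ bits are needed, provided that $N\ge\rho^{1+\varepsilon}$ and $L\ge e^{(1+\varepsilon)\rho}$. Conversely, $\mathrm{poly}(N,L)\cdot\exp(O(Le^{-\rho}))$ bits suffice. The lower bound holds for nondeterministic protocols. It also holds on average, for randomized protocols, under a prior that makes the suppliers' costs independent. In particular, for large $N$ and $L$ the factor $\min\{N^{1-\varepsilon},(1-\varepsilon)\ln L\}$ requires $\exp(L^{\varepsilon^2})$ bits, while the factor $\min\{N,1+\ln L\}$ is attained with polynomial communication. The proof uses a new family of submodular functions that extends the construction of Balcan and Harvey to intersections of higher order.

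## 1 Introduction

Suppliers often have economies of scope. A firm that has already set up a production line or a delivery route can add a related item at little extra cost. This is a main reason for running a procurement auction with package bids, and its standard model is a *submodular* cost function. Since such a function has a value for every package, the buyer cannot ask for all of it. How much must she overpay because she can ask only a limited number of questions?

Nisan and Segal (2002) showed how to pose such questions for all mechanisms at once, by counting the bits that the agents exchange. They considered submodular preferences in the selling problem, and subadditive costs in the procurement problem. For the latter they reported a theorem of Nisan (2002): with $L$ items, a factor below $(\frac12-\varepsilon)\log_2L$ requires exponential communication, even with two suppliers. The greedy procedure of Lovász (1975) and Chvátal (1979) attains the factor $1+\ln L$.

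Nisan's lower bound says nothing about economies of scope. His costs are not submodular, and with two submodular suppliers the problem can be solved exactly by submodular function minimization (Grötschel, Lovász and Schrijver 1981). With $N$ suppliers the problem is known in computer science as monotone submodular cost allocation (Svitkina and Tardos 2010, Chekuri and Ene 2011). Apart from the logarithmic factor, it admits the factor $N$, which Mizutani (2025) improved to $N/2$.

The known evidence that this problem is hard does not concern communication. The problem contains set cover, but in those instances each supplier can describe his costs in one short message. Lower bounds for related problems with submodular costs, such as those of Svitkina and Fleischer (2011) and Elmachtoub, Natura and Neuwohner (2026), restrict the buyer to asking for the costs of particular packages. We know of no earlier result that excludes even a constant approximation factor with polynomial communication.

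We show that the simple procedures are essentially the best possible. For large $N$ and $L$, the factor

$$\min\{N^{1-\varepsilon},\,(1-\varepsilon)\ln L\}$$

requires $\exp(L^{\varepsilon^2})$ bits. We also find the tradeoff between cost and communication below this threshold. When $\rho$ is large, $N\ge\rho^{1+\varepsilon}$ and $L\ge e^{(1+\varepsilon)\rho}$, the burden of the factor $\rho$ lies between

$$\exp\big(Le^{-(1+\varepsilon)\rho}\big)\qquad\text{and}\qquad \mathrm{poly}(N,L)\cdot\exp\big(O(Le^{-\rho})\big).$$

The upper bound comes from buying greedily until about $Le^{-\rho}$ items remain, and then having the suppliers reveal all their costs for those items. Thus no mechanism makes substantially better use of communication than greedy purchasing followed by full revelation.

The lower bound applies even to the verification of a proposed allocation. It also applies to expected cost and expected communication under a commonly known prior with independent costs. Nisan and Segal obtained a bound for independent valuations in the selling problem, but it was much weaker than their worst-case bound. Here independence causes no loss.

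The proof has two parts. The first constructs a submodular function that is low on an arbitrary subfamily of an exponentially large family of sets, and high on the remaining members. Balcan and Harvey (2018) gave the basic construction of this kind. For random-like sets of density $1/q$, it separates low from high values by a factor of order $\sqrt q$. We obtain the factor $q^{1-\varepsilon}$ by also controlling the values of multiple intersections. This is what allows the number of suppliers to be nearly linear in $\rho$, rather than quadratic. To keep the function exactly submodular, we borrow two operations from Razborov's (1985) method of approximations: discarding long conjunctions, and replacing many conjunctions by their common part.

The second part adds a publicly known system of setup costs, under which a cheap allocation requires many suppliers to coordinate. It is a variant of the partition systems of Lund and Yannakakis (1994) and Feige (1998), arranged so that each supplier's setup cost is submodular.

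Sections 2 and 3 give the model and state the results. Section 4 constructs the submodular functions, and Section 5 turns them into procurement problems. Section 6 derives the lower bounds, and Section 7 gives the protocols that match them. We conclude with the questions that remain open.

## 2 Setup

There are $N$ agents (suppliers) and $L$ items. We write $[k]=\{1,\dots,k\}$. Agent $i$ privately observes a cost function $c^i:2^{[L]}\to\mathbb R$ with the following properties.

- **Normalization:** $c^i(\emptyset)=0$.
- **Monotonicity:** $c^i(S)\le c^i(S')$ whenever $S\subseteq S'$.
- **Submodularity:** $c^i(S\cup S')+c^i(S\cap S')\le c^i(S)+c^i(S')$ for all $S,S'$.
- **Discreteness:** $c^i(S)\in\{0,1,\dots,L^3\}$ for all $S$.

The last property ensures that the lower bounds do not come from the precision of individual numbers. The upper bounds hold with any polynomial in place of $L^3$.

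A *state* is a profile $c=(c^1,\dots,c^N)$. An *allocation* is a partition $(S^1,\dots,S^N)$ of the items, and its cost is $\sum_ic^i(S^i)$. We denote the minimum cost in state $c$ by $\mathrm{OPT}(c)$.

## 3 The Communication Problem

### 3.1 Protocols

A *nondeterministic protocol* has a finite set $M$ of messages, each labeled with an allocation. Every agent accepts or rejects a message on the basis of his own cost function, and in every state some message must be accepted by all. The protocol *realizes the factor* $\rho$ if, in every state $c$, each message accepted by all is labeled with an allocation of cost at most $\rho\cdot\mathrm{OPT}(c)$. It communicates $\log_2|M|$ bits.

A *deterministic protocol* is a binary tree. At each internal node a designated agent publicly announces a bit that depends on his cost function, and each leaf is labeled with an allocation. Taking the leaves as messages gives a nondeterministic protocol with no more communication. A *randomized protocol* is a probability distribution over deterministic ones. We impose no incentive constraints and no limits on computation.

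### 3.2 Results

**Theorem 1** *For every $\varepsilon>0$ there is $\rho_0$ such that the following holds whenever $\rho\ge\rho_0$, $N\ge\rho^{1+\varepsilon}$ and $L\ge e^{(1+\varepsilon)\rho}$.*

*(a) Every nondeterministic protocol realizing the factor $\rho$ communicates at least $\exp(Le^{-(1+\varepsilon)\rho})$ bits.*

*(b) There is a distribution over states, with $c^1,\dots,c^N$ independent, under which every randomized protocol with expected cost at most $\rho\cdot\mathbb E[\mathrm{OPT}]$ communicates at least $\exp(Le^{-(1+\varepsilon)\rho})$ bits in expectation.*

The upper bounds use standard methods, and we include them for comparison.

**Proposition 1** *The factor $\min\{N,1+\ln L\}$ is realized by a deterministic protocol with $\mathrm{poly}(N,L)$ bits. Every factor $\rho\ge2$ is realized by a deterministic protocol with $\mathrm{poly}(N,L)\cdot2^{Le^{2-\rho}}$ bits.*

**Corollary 1** *Fix $\varepsilon\in(0,1)$. For all sufficiently large $N$ and $L$, realizing the factor $\min\{N^{1-\varepsilon},(1-\varepsilon)\ln L\}$ requires at least $\exp(L^{\varepsilon^2})$ bits.*

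**Proof.** This factor $\rho$ satisfies $\rho^{1+\varepsilon}\le N$ and $(1+\varepsilon)\rho\le(1-\varepsilon^2)\ln L$. Apply Theorem 1. ■

**Corollary 2** *Fix $\gamma\in(0,1)$ and $\eta>0$. Suppose that $N\ge(\ln L)^{1+\eta}$ and that $N$ is bounded by a polynomial in $L$. Then both the deterministic and the nondeterministic communication complexity of the factor $\gamma\ln L$ are $\exp(L^{1-\gamma+o(1)})$.*

**Proof.** Apply Theorem 1 with $\varepsilon$ arbitrarily small, and Proposition 1. ■

## 4 The Basic Construction

Fix an integer $d\ge1$ and a number $K\ge1$, and put

$$\beta=2^{-12d-6},\qquad a_k=K^{1-k}\beta^{k(k-1)/2}\quad(k\ge0).$$

The sequence $a_k$ is nonincreasing, with $a_0=K$ and $a_1=1$. For a finite set $T$ we write $a_T$ for $a_{|T|}$. Direct calculation gives

$$a_{U\cup T}\,a_{U\cap T}=\beta^{|U\setminus T|\,|T\setminus U|}\,a_U\,a_T. \tag{1}$$

Let $\Omega$ be a finite set with a nonnegative measure $\nu$, and let $(A_r)_{r\in X}$ be a finite family of subsets of $\Omega$. For $T\subseteq X$, put $A_T=\bigcap_{r\in T}A_r$, with $A_\emptyset=\Omega$. For a family $\mathcal T$ of subsets of $X$, put $A(\mathcal T)=\bigcup_{T\in\mathcal T}A_T$.

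The next proposition gives a submodular function under which every $A_r$ is cheap. Moreover, any cheap set is almost covered by a small collection of intersections of the $A_r$.

**Proposition 2** *Suppose that $\nu(A_T)\le a_T$ whenever $d<|T|\le2d$. Then there is a nondecreasing submodular function $f:2^\Omega\to[0,K]$ with $f(\emptyset)=0$ such that:*

*(i) $f(A_r)\le1$ for all $r\in X$;*

*(ii) if $f(S)<K$, there is a family $\mathcal T$ of nonempty subsets of $X$, each of size at most $d$, with*

$$\sum_{T\in\mathcal T}a_T\le2K\qquad\text{and}\qquad\nu\big(S\setminus A(\mathcal T)\big)\le f(S);$$

*(iii) every value of $f$ is an integer combination of $a_0,\dots,a_d$ and the measures of points of $\Omega$.*

The idea is to charge $a_k$ for an intersection of $k\le d$ sets, to charge deeper intersections their measure, and to price unions by inclusion and exclusion. These prices need not be monotone, or even positive, on complicated unions. We therefore allow only simple unions, and show that the restriction preserves submodularity.

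### 4.1 Pricing by Inclusion and Exclusion

Every function $g:2^X\to\mathbb R$ has a unique expansion

$$g(Z)=\sum_{U\subseteq Z}\hat g(U),\qquad\text{where}\quad\hat g(U)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}g(V).$$

Define the linear functional

$$\sigma(g)=\sum_{|U|\le d}\hat g(U)\,a_U+\sum_{|U|>d}\hat g(U)\,\nu(A_U).$$

In this section, an *antichain* is a family of subsets of $X$, each of size at most $d$, none of which contains another. For an antichain $\mathcal T$, let $g_{\mathcal T}(Z)$ equal $1$ if $Z$ contains a member of $\mathcal T$, and $0$ otherwise. For $S\subseteq\Omega$, put

$$\Psi(S,\mathcal T)=\sigma(g_{\mathcal T})+\nu\big(S\setminus A(\mathcal T)\big).$$

For $z\in\Omega$, let $Z(z)=\{r:z\in A_r\}$. Integrating the expansion of $g_{\mathcal T}(Z(z))$ gives $\sum_U\hat g_{\mathcal T}(U)\nu(A_U)=\nu(A(\mathcal T))$. Hence

$$\Psi(S,\mathcal T)=\nu\big(S\cup A(\mathcal T)\big)-\sum_{|U|\le d}\hat g_{\mathcal T}(U)\big(\nu(A_U)-a_U\big). \tag{2}$$

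The last sum is a linear function of the values of $g_{\mathcal T}$ on sets of size at most $d$.

Given two antichains, let $\mathcal T\vee\mathcal T'$ consist of the minimal members of $\mathcal T\cup\mathcal T'$. Let $\mathcal T\wedge\mathcal T'$ consist of the minimal sets among the unions $T\cup T'$ of size at most $d$, where $T\in\mathcal T$ and $T'\in\mathcal T'$.

**Lemma 1** *For all $S,S'\subseteq\Omega$ and all antichains $\mathcal T,\mathcal T'$,*

$$\Psi(S\cup S',\mathcal T\vee\mathcal T')+\Psi(S\cap S',\mathcal T\wedge\mathcal T')\le\Psi(S,\mathcal T)+\Psi(S',\mathcal T').$$

**Proof.** On sets of size at most $d$ we have $g_{\mathcal T\vee\mathcal T'}+g_{\mathcal T\wedge\mathcal T'}=g_{\mathcal T}+g_{\mathcal T'}$. The sums in (2) therefore contribute equally to the two sides.

Put $Y=S\cup A(\mathcal T)$ and $Y'=S'\cup A(\mathcal T')$. Then

$$(S\cup S')\cup A(\mathcal T\vee\mathcal T')=Y\cup Y',\qquad(S\cap S')\cup A(\mathcal T\wedge\mathcal T')\subseteq Y\cap Y'.$$

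The claim follows from $\nu(Y\cup Y')+\nu(Y\cap Y')=\nu(Y)+\nu(Y')$. ■

### 4.2 Light Antichains

An antichain $\mathcal T$ is *$\lambda$-light* if

$$\sum_{T\in\mathcal T:\,T\supseteq C}a_T\le\lambda\,a_C\qquad\text{for all }C\subseteq X.$$

Let $\mathcal T$ be $\lambda$-light and let $U\subseteq X$. Grouping the members $T$ by the value of $U\cap T$ and using (1), we obtain

$$\sum_{T\in\mathcal T}a_{U\cup T}\le2^{|U|}\lambda\,a_U. \tag{3}$$

Suppose in addition that $U$ contains a member of $\mathcal T$. Then a member $T\not\subseteq U$ cannot contain $U$, since $\mathcal T$ is an antichain. The exponent of $\beta$ in (1) is then at least one, so

$$\sum_{T\in\mathcal T:\,T\not\subseteq U}a_{U\cup T}\le\beta\,2^{|U|}\lambda\,a_U. \tag{4}$$

Put $\Lambda=2^{3d+2}$.

**Lemma 2** *If $\mathcal T$ and $\mathcal T'$ are $2$-light, then $\mathcal T\vee\mathcal T'$ and $\mathcal T\wedge\mathcal T'$ are $\Lambda$-light.*

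**Proof.** The first antichain is $4$-light. For the second, we may assume $|C|\le d$. Every member containing $C$ has the form $C\cup T\cup T'$. Two applications of (3) give

$$\sum_{T,T'}a_{C\cup T\cup T'}\le2^{2d+1}\sum_Ta_{C\cup T}\le2^{3d+2}a_C.\qquad■$$

The next lemma shows that, for a light antichain, the terms of higher order in inclusion and exclusion cannot cancel much of the first-order term.

**Lemma 3** *Let $\mathcal T$ be $\Lambda$-light, let $|C|\le d$, and put $h(Z)=\mathbf 1[C\subseteq Z]\,g_{\mathcal T}(Z)$. Then*

$$\sigma(h)\ge\sum_{T\in\mathcal T:\,T\supseteq C}a_T-2^{-4d-3}\sum_{T\in\mathcal T}a_{C\cup T}.$$

**Proof.** Call a set a *cluster* if it has the form $C\cup T_1\cup\dots\cup T_j$, with $j\ge1$ and all $T_l\in\mathcal T$. Call it *small* if it has at most $d$ elements. Expanding

$$h(Z)=\mathbf 1[C\subseteq Z]\Big(1-\prod_{T\in\mathcal T}\big(1-\mathbf 1[T\subseteq Z]\big)\Big)$$

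shows that $\hat h$ vanishes outside the clusters. We always have $|\hat h(U)|\le2^{|U|}$, and $\hat h(U)=1$ if $U$ is a minimal cluster. Each member of $\mathcal T$ containing $C$ is a small minimal cluster.

Let $\mathcal U$ be the family of nonminimal clusters of size at most $2d$. We first show that

$$\sigma(h)\ge\sum_{T\in\mathcal T:\,T\supseteq C}a_T-2^{3d}\sum_{U\in\mathcal U}a_U. \tag{5}$$

The terms of $\sigma(h)$ with $|U|\le d$ sum to at least

$$\sum_{T\in\mathcal T:\,T\supseteq C}a_T-2^d\sum_{U\in\mathcal U:\,|U|\le d}a_U.$$

The remaining terms sum to $\int\Delta(Z(z))\,d\nu(z)$, where

$$\Delta(Z)=h(Z)-\sum_{U\subseteq Z:\,|U|\le d}\hat h(U).$$

If all clusters contained in $Z$ are small, then $\Delta(Z)=0$. Otherwise, take any small cluster contained in $Z$. Add to it members of $\mathcal T$ contained in $Z$, one at a time, until its size first exceeds $d$. The result is a set $U'\in\mathcal U$ with $U'\subseteq Z$ and $|U'|>d$. Each such $U'$ has at most $2^{2d}$ subsets. Since $h\ge0$, in both cases

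$$\Delta(Z)\ge-2^{3d}\,\big|\{U'\in\mathcal U:U'\subseteq Z,\ |U'|>d\}\big|.$$

Integrating, and using $\nu(A_{U'})\le a_{U'}$ for $d<|U'|\le2d$, proves (5).

Every $U\in\mathcal U$ can be built from a minimal cluster $C\cup T$ in one or more steps, each adding a member of $\mathcal T$ that is not yet contained in the current set. Each intermediate set contains a member of $\mathcal T$ and has size at most $2d$. Since $\beta2^{2d}\Lambda=2^{-7d-4}$, repeated use of (4) gives

$$\sum_{U\in\mathcal U}a_U\le\sum_{j\ge1}\big(2^{-7d-4}\big)^j\sum_{T\in\mathcal T}a_{C\cup T}\le2^{-7d-3}\sum_{T\in\mathcal T}a_{C\cup T}.$$

Substituting in (5) completes the proof. ■

**Lemma 4** *For every $\Lambda$-light antichain $\mathcal T$ there is a $2$-light antichain $\mathcal T^*$ such that $\Psi(S,\mathcal T^*)\le\Psi(S,\mathcal T)$ for all $S$.*

**Proof.** Suppose that $\mathcal T$ is not $2$-light, and choose $C$ with

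$$\sum_{T\in\mathcal T:\,T\supseteq C}a_T>2a_C.$$

Then $|C|\le d$, and at least three members contain $C$. It follows that no member is contained in $C$. Replacing all members that contain $C$ by the single set $C$ therefore gives an antichain $\mathcal T_1$ with fewer members.

The antichain $\mathcal T_1$ is still $\Lambda$-light. Indeed, for $C'\subseteq C$ the sum over members containing $C'$ loses more than $2a_C$ and gains $a_C$. For any other $C'$ it gains nothing.

With $h$ as in Lemma 3, we have $g_{\mathcal T_1}(Z)=g_{\mathcal T}(Z)+\mathbf 1[C\subseteq Z]-h(Z)$. Lemma 3 and (3) give

$$\sigma(g_{\mathcal T_1})-\sigma(g_{\mathcal T})=a_C-\sigma(h)\le a_C-2a_C+2^{-4d-3}\,2^d\Lambda\,a_C=-\tfrac12a_C.$$

Also $A(\mathcal T_1)\supseteq A(\mathcal T)$. Hence $\Psi(S,\mathcal T_1)\le\Psi(S,\mathcal T)$ for all $S$. Repeat the step as long as possible. The number of members falls each time, so the process ends with a $2$-light antichain. ■

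### 4.3 The Function

**Proof of Proposition 2.** Define

$$f(S)=\min\{\Psi(S,\mathcal T):\mathcal T\text{ is a }2\text{-light antichain}\}.$$

Each $\Psi(\cdot,\mathcal T)$ is nondecreasing, and so is $f$. By Lemma 4, $f(S)\le\Psi(S,\mathcal T)$ also holds for all $\Lambda$-light $\mathcal T$. Applying Lemmas 1 and 2 to minimizers for $S$ and $S'$ now shows that $f$ is submodular.

Lemma 3 with $C=\emptyset$ gives $\sigma(g_{\mathcal T})\ge0$ for every $2$-light $\mathcal T$, so $f\ge0$. The empty family, the family $\{\emptyset\}$ and the families $\{\{r\}\}$ are all $2$-light. They give, respectively, $f(\emptyset)=0$, $f\le K$ and $f(A_r)\le1$.

Suppose that $f(S)<K$, and let $\mathcal T$ be a minimizer. Since $\Psi(S,\{\emptyset\})=K$, the members of $\mathcal T$ are nonempty. Lightness at $C=\emptyset$ gives the first inequality in (ii), and $\sigma(g_{\mathcal T})\ge0$ gives the second. Property (iii) holds because the coefficients $\hat g_{\mathcal T}(U)$ are integers. ■

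For $d=1$ the function is essentially that of Balcan and Harvey (2018).

## 5 Application to Procurement

### 5.1 Parameters

Fix $\varepsilon>0$. Choose an integer $d>1/\varepsilon$, let $\beta$ be as in Section 4, and put $D=d(d+2)$. Choose $\delta\le1/10$ such that $1/\delta$ is an integer and

$$\frac{1+4\delta}{(1-3\delta)(1-4\delta)}\le1+\frac\varepsilon4.$$

From now on, all implicit constants and all polynomials $\mathrm{poly}(\rho)$ depend only on $\varepsilon$. We assume that $\rho$ is sufficiently large, and that $N$ and $L$ satisfy the hypotheses of Theorem 1.

Put $\tau=(1+4\delta)\rho$. Let $s$ be the least positive integer for which

$$w:=\tfrac12\beta^{2d^2}s^d\ge\tau/\delta^3,$$

and put

$$K=s^d,\qquad q=s^{d+1},\qquad n=q/\delta.$$

Then $s\to\infty$ as $\rho\to\infty$, and $n=O(\rho^{1+1/d})$. In particular, $n\le N$. Finally, put

$$m=\big\lceil qn\,e^{(1+\varepsilon/4)\rho}\big\rceil,\qquad W=\lfloor L/m\rfloor,\qquad R=\Big\lfloor\exp\Big(\frac{Wq^{-D}}{4D}\Big)\Big\rfloor.$$

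Since $q$ and $n$ are polynomial in $\rho$,

$$\ln R\ge Le^{-(1+\varepsilon/2)\rho}\ge e^{\varepsilon\rho/2}. \tag{6}$$

There will be $W$ *lots*, each with $m$ items and $q$ possible *setups*. The set of all setups is $\Omega=[W]\times[q]$.

### 5.2 Production Plans

A *plan* is a subset of $\Omega$ that contains exactly one setup for each lot.

**Lemma 5** *There are plans $A_1,\dots,A_R$ such that*

$$|A_T|\le2Wq^{1-|T|}\qquad\text{for all }T\subseteq[R]\text{ with }1\le|T|\le D. \tag{7}$$

**Proof.** Choose all setups of all plans independently and uniformly. Then $|A_T|$ is binomial with mean $Wq^{1-|T|}\ge Wq^{-D}$. By the Chernoff bound, it exceeds twice its mean with probability at most $\exp(-Wq^{-D}/3)$. There are at most $R^D\le\exp(Wq^{-D}/4)$ sets $T$ to consider. ■

Fix such plans, and let $\nu(B)=w|B|/W$ for $B\subseteq\Omega$. If $d<k\le2d$ and $|T|=k$, then

$$\nu(A_T)\le2wq^{1-k}=\beta^{2d^2}K^{1-k}s^{d+1-k}\le a_k.$$

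Thus Proposition 2 applies to $(A_r)_{r\in X}$ for every $X\subseteq[R]$. Denote the resulting function by $f_X$.

For $1\le k\le d$ we have $q^{-k}/a_k\le\beta^{-d^2}/(sK)$. Every family $\mathcal T$ supplied by Proposition 2(ii) therefore satisfies

$$\sum_{T\in\mathcal T}q^{-|T|}\le u,\qquad\text{where}\quad u:=2\beta^{-d^2}/s. \tag{8}$$

This already gives the separation mentioned in the Introduction. If $r\in X$, then $f_X(A_r)\le1$. If $r\notin X$, then (7) and (8) give $|A_r\cap A(\mathcal T)|\le2uW$ for every such family. Hence $f_X(A_r)\ge(1-2u)w$, which is of order $q^{d/(d+1)}$.

### 5.3 The Technology

The $j$th item of each lot is described by an injection $\pi_j:[q]\to[n]$. Agent $\pi_j(t)$ can make the item by using setup $t$ of that lot. We choose the injections so that covering a lot is expensive unless many agents use the same setup.

Call a set $E\subseteq[q]\times[n]$ *dispersed* if, for each $t$, it contains at most $3\delta n$ pairs with first coordinate $t$. Say that $E$ *covers* an injection $\pi$ if $(t,\pi(t))\in E$ for some $t$.

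**Lemma 6** *There are injections $\pi_1,\dots,\pi_m$ such that every dispersed set covering all of them has more than $\tau n/(1-3\delta)$ elements.*

**Proof.** Fix a dispersed set $E$ with $|E|\le\tau n/(1-3\delta)$, and let $k_t$ be the number of its pairs with first coordinate $t$. Reveal the values of a uniformly random injection one at a time. At least $n-q$ values are available at each step. Using $1-y\ge e^{-y/(1-y)}$, the probability that $E$ fails to cover the injection is at least

$$\prod_{t}\Big(1-\frac{k_t}{n-q}\Big)\ge\exp\Big(-\frac{|E|}{(1-4\delta)n}\Big)\ge e^{-(1+\varepsilon/4)\rho}.$$

So $E$ covers $m$ independent random injections with probability at most $e^{-qn}$. There are at most $2^{qn}$ sets $E$. ■

Fix such injections. Identify $Wm$ of the items with the pairs $(\omega,j)\in[W]\times[m]$. The other items are costless for everyone, and we ignore them.

Call $(\omega,j)$ *foreign* to agent $i$ if $i$ is not in the range of $\pi_j$. In particular, all these items are foreign to the agents $i>n$. The setups that agent $i$ needs for a bundle $S$ form the set

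$$B^i(S)=\{(\omega,t):\pi_j(t)=i\text{ for some }(\omega,j)\in S\}.$$

The private information of agent $i\le n$ is a set $X^i\subseteq[R]$ of plans that he can carry out cheaply. For $i>n$, put $X^i=\emptyset$. Define

$$c^i(S)=\frac{|B^i(S)|}{W}+\delta\,f_{X^i}\big(B^i(S)\big)+\lceil2\tau n\rceil\cdot\big|\{\text{items of }S\text{ foreign to }i\}\big|. \tag{9}$$

We have $B^i(S\cup S')=B^i(S)\cup B^i(S')$ and $B^i(S\cap S')\subseteq B^i(S)\cap B^i(S')$. Hence $c^i$ is normalized, nondecreasing and submodular.

By Proposition 2(iii), multiplying all costs by $2WK^d\beta^{-2d^2}/\delta$ makes them integers. These integers are at most $\mathrm{poly}(\rho)\,WL\le L^3$. Since a common rescaling does not affect approximation factors, we continue to work with (9).

### 5.4 Cheap Allocations Require Shared Plans

**Lemma 7** *In every state of the form (9), $\mathrm{OPT}\le(1+\delta K)n$. If $X^1\cap\dots\cap X^n\ne\emptyset$, then $\mathrm{OPT}\le(1+\delta)n$.*

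**Proof.** Take a plan $A_r$, and let $t_\omega$ be its setup for lot $\omega$. Assign item $(\omega,j)$ to agent $\pi_j(t_\omega)$. No agent receives a foreign item, and $B^i(S^i)\subseteq A_r$ for all $i$. So each agent $i\le n$ has cost at most $1+\delta f_{X^i}(A_r)$. This is at most $1+\delta K$, and at most $1+\delta$ if $r\in X^i$. ■

For the converse, consider an agent $i\le n$ with type $X^i$ and bundle $S^i$. If $f_{X^i}(B^i(S^i))<K$, let $\mathcal T^i$ be a family as in Proposition 2(ii), chosen by a fixed rule. Otherwise call the agent *saturated*, and let $\mathcal T^i$ be empty.

The agent's *list* is $J^i=\bigcup_{T\in\mathcal T^i}T$. It is a subset of $X^i$ that depends only on $X^i$ and $S^i$. Its size is at most $2dK/a_d=\mathrm{poly}(\rho)$.

**Lemma 8** *If an allocation costs at most $\tau n$, then the lists of some two agents intersect.*

**Proof.** Suppose that the lists are pairwise disjoint. Write $B^i=B^i(S^i)$. The bound on the cost implies that no agent receives a foreign item, and that

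$$\sum_{i\le n}f_{X^i}(B^i)\le\tau n/\delta.$$

An agent may use a setup for one of three reasons, which we bound in turn.

First, he may be saturated. There are at most $\tau n/(\delta K)\le\delta n$ saturated agents.

Second, he may be unsaturated and use a setup outside $A(\mathcal T^i)$. By Proposition 2(ii), the total number of such uses is at most

$$\frac Ww\cdot\frac{\tau n}\delta\le\delta^2nW.$$

So at most $\delta W$ lots contain more than $\delta n$ of them.

Third, the setup may lie in $A(\mathcal T^i)$. For $z\in\Omega$, let $k(z)$ be the number of agents with $z\in A(\mathcal T^i)$. Put $\ell=d+2$. If $T_1,\dots,T_\ell$ come from the families of $\ell$ different agents, they are disjoint and their union has size at most $D$. Summing (7) over these choices and using (8), we get

$$\sum_{z\in\Omega}\binom{k(z)}{\ell}\le\binom n\ell\,2Wq\,u^\ell.$$

For large $\rho$ we have $\delta n\ge2\ell$, so $k(z)\ge\delta n$ implies $\binom{k(z)}\ell\ge(\delta/2)^\ell\binom n\ell$. The number of such setups $z$ is therefore at most

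$$2Wq\,(2u/\delta)^{d+2}=O(W/s),$$

which is at most $\delta W$ for large $\rho$.

It follows that in at least $(1-2\delta)W$ lots $\omega$, the set

$$E_\omega=\{(t,i):(\omega,t)\in B^i\}$$

is dispersed. Every item of the lot is assigned to an agent to whom it is not foreign, so $E_\omega$ covers $\pi_1,\dots,\pi_m$. By Lemma 6, the first terms of (9) alone sum to

$$\frac1W\sum_\omega|E_\omega|>\frac{1-2\delta}{1-3\delta}\,\tau n>\tau n.$$

This is a contradiction. ■

## 6 Lower Bounds on Approximation

### 6.1 Nondeterministic Communication

We use the counting argument for multiparty disjointness that appears in Nisan (2002).

**Proof of Theorem 1(a).** Consider the $n^R$ states in which $X^1,\dots,X^n$ partition $[R]$. By Lemma 8, every allocation in such a state costs more than $\tau n$.

For each of these states, choose a message accepted by all, and let $(S^i)$ be its allocation. Record the message and the numbers

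$$b^i=\min\{\lfloor c^i(S^i)\rfloor,\lceil\tau n\rceil\},\qquad i\le n.$$

Group the states into classes with the same record. There are at most $|M|(\tau n+2)^n$ classes. The cost functions of the agents $i>n$ are the same in all states, and each record satisfies

$$\sum_{i\le n}b^i+\sum_{i>n}c^i(S^i)\ge(\tau-1)n.$$

Fix a class and a plan $r$. Suppose that for each $i\le n$ the class contains a state with $r\in X^i$. Give each agent his type from that state. In the resulting state everyone accepts the message of the class, and its allocation costs at least $(\tau-1)n$. But Lemma 7 gives $\mathrm{OPT}\le(1+\delta)n$, and $\tau-1>(1+\delta)\rho$ for large $\rho$. So the protocol would not realize the factor $\rho$.

Hence, for each $r$, some agent holds $r$ in no state of the class. The class thus has at most $(n-1)^R$ states. It follows that

$$|M|\,(\tau n+2)^n\ge\Big(\frac n{n-1}\Big)^R\ge e^{R/n},$$

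and so $\log_2|M|\ge R/n-\mathrm{poly}(\rho)$. By (6), this exceeds $\exp(Le^{-(1+\varepsilon)\rho})$ for large $\rho$. ■

### 6.2 Independent Costs

Let each plan belong to each of $X^1,\dots,X^n$ independently, with probability

$$\alpha=R^{-1/(2n)}.$$

With high probability some plan is then common to all $n$ agents. We show that it is nevertheless hard to find a plan that is *shared*, meaning that it belongs to at least two agents.

Bounds of this type go back to Babai, Frankl and Simon (1986) for deciding whether sets intersect. Bauer, Farshim and Mazaheri (2018) treat the problem of finding a common element. We give a direct proof of the form that we need.

**Lemma 9** *Let $\alpha\le e^{-4}$. Suppose that a randomized protocol uses $b$ bits in expectation, and that in the course of it each agent $i\le n$ announces a subset of $X^i$. Then two of the announced subsets intersect with probability at most $n^2\sqrt\alpha\,b$.*

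**Proof.** The bound is linear in $b$, so we may assume that the protocol is deterministic. Let $\Pi$ be its transcript, and let $\xi^i_r=\mathbf 1[r\in X^i]$. For a node $v$ reached with positive probability, let $p^i_r(v)$ be the probability that $\xi^i_r=1$ given that $v$ is reached.

The states that reach a node form a product set. So the types are independent conditional on any node, and a bit sent by one agent does not change the conditional distribution of another agent's type.

Say that $r$ is *exposed* at $v$ if $v$ is the first node on its path with $\max_ip^i_r(v)>\sqrt\alpha$. This does not happen at the root. Hence at such a node exactly one agent has $p^i_r(v)>\sqrt\alpha$. Call his probability $p$. By conditional independence, the probability that $r$ is shared, given $v$, is at most $n^2p\sqrt\alpha$.

On the other hand, the relative entropy between Bernoulli variables with means $p$ and $\alpha$ satisfies

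$$\mathrm{KL}(p\,\|\,\alpha)\ge p\ln(p/\alpha)-p\ge p,$$

because $p/\alpha\ge\alpha^{-1/2}\ge e^2$.

Let $\Pi_r$ be the transcript stopped at the node where $r$ is exposed, or the whole transcript if there is no such node. The mutual information $I(\xi^i_r;\Pi_r)$ is the expectation of $\mathrm{KL}(p^i_r(\Pi_r)\,\|\,\alpha)$. Since $\Pi_r$ is a function of $\Pi$,

$$\Pr[r\text{ is exposed and shared}]\le n^2\sqrt\alpha\sum_iI(\xi^i_r;\Pi_r)\le n^2\sqrt\alpha\sum_iI(\xi^i_r;\Pi).$$

The variables $\xi^i_r$ are independent, and the transcripts form a prefix-free code. Therefore

$$\sum_{i,r}I(\xi^i_r;\Pi)\le H(\Pi)\le b.$$

Finally, a plan announced by two agents is shared. It is also exposed, since the announcement raises its conditional probability to one. Summing over $r$ proves the lemma. ■

**Proof of Theorem 1(b).** By (6), $\alpha\le e^{-4}$ for large $\rho$. The probability that no plan is common to all $n$ agents is $(1-R^{-1/2})^R\le e^{-\sqrt R}$. Lemma 7 and (6) give

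$$\mathbb E[\mathrm{OPT}]\le(1+\delta)n+\delta Kn\,e^{-\sqrt R}\le(1+2\delta)n.$$

Take a protocol with expected cost at most $\rho\cdot\mathbb E[\mathrm{OPT}]$ that uses $b$ bits in expectation. By Markov's inequality, its allocation costs at most $\tau n$ with probability at least

$$1-\frac{1+2\delta}{1+4\delta}\ge\delta.$$

Extend the protocol by having the agents announce their lists, which takes $\mathrm{poly}(\rho)\ln R$ further bits. By Lemma 8, two lists intersect with probability at least $\delta$. Lemma 9 now gives

$$b\ge\frac\delta{n^2}\,R^{1/(4n)}-\mathrm{poly}(\rho)\ln R.$$

Put $y=(\ln R)/(4n)$. By (6), for large $\rho$,

$$y\ge e^{\varepsilon\rho/4}\cdot Le^{-(1+\varepsilon)\rho}\ge e^{\varepsilon\rho/4}.$$

Hence $b\ge\delta e^y/n^2-\mathrm{poly}(\rho)\,y\ge e^{y/2}\ge\exp(Le^{-(1+\varepsilon)\rho})$. ■

## 7 Deterministic Protocols

We prove Proposition 1 with three protocols. The first is the greedy procedure of Lovász (1975) and Chvátal (1979). The second stops it early and finishes exactly, as in the exponential-time set cover algorithms of Cygan, Kowalik and Wykurz (2009). The third is a primal-dual procedure of the kind used by Iwata and Nagano (2009).

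**Greedy purchasing.** In each round, every agent names a nonempty bundle of the remaining items that minimizes his cost per item, together with its cost. The buyer takes the bundle with the lowest cost per item. An agent who wins several rounds supplies the union of his bundles, which by submodularity costs no more than the sum.

Suppose that $l_t$ items remain before round $t$. Restricting an optimal allocation to these items shows that some bundle costs at most $\mathrm{OPT}/l_t$ per item. So round $t$ costs at most

$$\mathrm{OPT}\cdot\frac{l_t-l_{t+1}}{l_t}.$$

The total is at most $(1+\frac12+\dots+\frac1L)\,\mathrm{OPT}\le(1+\ln L)\,\mathrm{OPT}$, and the communication is polynomial.

**Greedy purchasing followed by revelation.** Stop the rounds as soon as at most $Le^{2-\rho}$ items remain. The last round, if there is one, costs at most $\mathrm{OPT}$. Since $(l_t-l_{t+1})/l_t\le\ln(l_t/l_{t+1})$, the earlier rounds together cost at most $(\rho-2)\,\mathrm{OPT}$.

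Every agent now reveals his costs for all subsets of the remaining items, and the buyer allocates these items optimally. This adds at most $\mathrm{OPT}$ to the cost and uses $O(N2^{Le^{2-\rho}}\log L)$ bits. The protocol thus realizes the factor $\rho$.

**Ascending prices.** Start with item prices $p=0$, and maintain the inequalities $p(S)\le c^i(S)$ for all $i$ and $S$. For each item $j$ in turn, every agent reports

$$\min_{S\ni j}\big(c^i(S)-p(S)\big),$$

and $p_j$ is raised to the smallest report.

Call $S$ *tight* for agent $i$ if $p(S)=c^i(S)$. At the end, each item belongs to a set that is tight for some agent. By submodularity, the union $U^i$ of agent $i$'s tight sets is tight for him. The agents announce the sets $U^i$, and each item goes to an agent whose set contains it. The cost is at most

$$\sum_ic^i(U^i)=\sum_ip(U^i)\le N\,p([L])\le N\cdot\mathrm{OPT}.$$

The protocol uses $O(NL\log L)$ bits. This completes the proof of Proposition 1. ■

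## 8 Conclusion

Submodularity makes procurement easy with two suppliers, but this advantage fades at a nearly linear rate as suppliers are added. Once their number exceeds $(\ln L)^{1+\eta}$ for a fixed $\eta>0$, no protocol with communication polynomial in $L$ improves even the leading constant of the greedy guarantee. That guarantee needs only monotone subadditive costs. Since we imposed no incentive constraints, the conclusion holds for every auction format and every solution concept.

Some questions remain open. Our bounds leave a gap between $N^{1-o(1)}$ and $N/2$, and they say nothing about a small number of suppliers such as three. A linear lower bound along these lines would require the order $d$ in Section 4 to grow with $N$, with much smaller losses from one order to the next.

We also do not settle the selling problem with submodular valuations. There the best published guarantee is a fraction $0.64443$ of the maximum surplus (Wu and Liu 2026), and any fixed improvement on $1-1/(2e)$ requires exponential communication (Dobzinski and Vondrák 2013). Our construction hides bundles of unusually low cost, whereas the selling problem calls for hiding bundles of unusually high value.
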